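# A short proof of the convergence rate for functional reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Jiang, Lian and Zhang obtained the rate $n^{-\alpha/(\alpha+1)}$ for functional reduced rank regression in a reproducing kernel Hilbert space. They assume a known fixed rank, distinct signal eigenvalues, a fourth moment condition on the predictor, and eigenvalue decay of order $\alpha>1$. This note derives their theorem from two algebraic identities, using only the variance of a sample mean and Weyl's inequality. The same argument improves the squared error of the response directions to $O_p(1/n)$. We make explicit a moment condition on the noise, satisfied for instance by noise that is independent of the predictor and has finite mean squared norm. Two examples show that the theorem is false if this condition is simply omitted.

*Keywords:* Convergence rate, Functional response, Reduced rank regression, Reproducing kernel Hilbert space.

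## 1. Introduction

When one curve is regressed on another, a rank constraint summarizes their relation by a few pairs of directions. Consider the model

$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad \beta(t,s)=\sum_{j=1}^r a_j(t)b_j(s),\tag{1}$$

where $X,Y,\epsilon$ are centered random elements of $L^2=L^2([0,1])$ and $\mathrm E(\epsilon\mid X)=0$. The $a_j$ are orthonormal, and the $b_j$ belong to a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Lin et al. [12] proposed a penalized estimator for (1), a functional counterpart of those in [1, 14]. Their main result, Theorem 2 of [12], gives the rate $n^{-\alpha/(\alpha+1)}$ for the $a_j$, for the $b_j$ in the prediction norm, and for the prediction error.

Without the rank constraint, the prediction rate is due to [4] for scalar responses and to [11] for functional responses; see [9] for other regularization schemes. The proof in [11] expands a random resolvent in both the bias and the noise, and bounds the four resulting terms separately. The elementary analysis of scalar ridge regression in [13] uses exchangeability, the Sherman–Morrison formula and operator convexity, and requires a bounded predictor. Neither argument treats the directions $a_j,b_j$. A related reduced rank estimator is studied in [3] by means of Bernstein inequalities for operators.

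Here we prove all three conclusions in about a page. The estimated $a_j$ are eigenfunctions of an operator $\hat M$, and expanding a square shows that

$$\hat M=\frac1n\sum_{i=1}^n(Y_i\otimes Y_i-\epsilon_i\otimes\epsilon_i)+\text{remainder}.$$

Apart from a deterministic penalty term, the remainder is *quadratic* in the error of ordinary ridge regression, and that error can be read off the normal equation. We need no resolvent expansion, exponential inequality or leave-one-out argument, and we quote no result on regression. Because the remainder is quadratic, the $a_j$ turn out to be estimated at the parametric rate, which is faster than the rate in [12].

One point in the original statement needs repair. Its assumptions on the noise concern only the projections $\langle\epsilon,h\rangle$, and they let the conditional variance depend arbitrarily on $X$. Read literally, they do not imply the conclusion. We therefore state a noise condition, (A4) below. It is weaker than the finite, constant conditional variance used in the proof of [11].

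Several ingredients come from earlier work. Normalizing by the regularized population covariance and absorbing the sampling error is standard for ridge regression [5, 10]. The eigenfunction bound, whose short proof we include, is Lemma 4.3 of [2]. That explained variation can be estimated faster than the regression function is familiar in nonparametric regression [7]. What this note adds is the reduction of $\hat M$ to a sample mean, with the resulting short proof and sharper rate. The online supplement to [12] was not available to us, so our comparison of methods is with the proofs described above.

Section 2 defines the estimator and states the theorems. Section 3 gives the two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimator and convergence rate

### 2.1. The model in the population

For $x,y\in L^2$, let $(x\otimes y)h=\langle y,h\rangle x$. For an operator $A$, we write $A^\top$ for its adjoint, $\|A\|$ for its Hilbert–Schmidt norm and $\|A\|_{\rm op}$ for its operator norm. Thus $\|x\otimes y\|=\|x\|\|y\|$, $\|A\|_{\rm op}\le\|A\|$ and $\|AB\|\le\|A\|\|B\|_{\rm op}$.

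As in [12], the kernel $K$ is positive definite and is identified with its integral operator, so that $K^{1/2}$ maps $L^2$ isometrically onto $\mathcal H_K$. Write $b_j=K^{1/2}f_j$ and put

$$Z=K^{1/2}X,\qquad T=\mathrm E(Z\otimes Z),\qquad F=\sum_{j=1}^r a_j\otimes f_j.$$

Model (1) becomes $Y=FZ+\epsilon$. Hence $T_{YX}=\mathrm E(Y\otimes Z)=FT$ and, with $T_{XY}=T_{YX}^\top$,

$$M=T_{YX}T^{-1}T_{XY}=FTF^\top.$$

Let $T=\sum_k\gamma_ke_k\otimes e_k$ be the spectral decomposition of $T$, and let $\xi_k=\langle Z,e_k\rangle$, so that $\mathrm E\xi_k^2=\gamma_k$.

### 2.2. Sample estimator and its asymptotic properties

Given independent copies $(X_i,Y_i)$, $i\le n$, and $\lambda>0$, the estimator of [12] minimizes

$$\frac1n\sum_{i=1}^n\Big\|Y_i-\sum_{j=1}^r\langle b_j,X_i\rangle a_j\Big\|^2+\lambda\sum_{j=1}^r\|b_j\|_{\mathcal H_K}^2$$

over orthonormal $a_j$ and over $b_j\in\mathcal H_K$. Let $\hat T,\hat T_{YX},\hat T_{XY}$ be the sample means corresponding to $T,T_{YX},T_{XY}$. Up to a constant, the criterion equals $\sum_j\{\langle(\hat T+\lambda I)f_j,f_j\rangle-2\langle\hat T_{XY}a_j,f_j\rangle\}$. Its minimum over the $f_j$ is $-\sum_j\langle\hat Ma_j,a_j\rangle$, attained at $f_j=\tilde F^\top a_j$, where

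$$\tilde F=\hat T_{YX}(\hat T+\lambda I)^{-1},\qquad \hat M=\hat T_{YX}(\hat T+\lambda I)^{-1}\hat T_{XY}.$$

Thus $\hat a_1,\dots,\hat a_r$ are orthonormal eigenfunctions of $\hat M$ for its largest eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_r$, and

$$\hat f_j=\tilde F^\top\hat a_j,\qquad \hat b_j=K^{1/2}\hat f_j,\qquad \hat\beta(t,s)=\sum_{j=1}^r\hat a_j(t)\hat b_j(s).$$

Signs are chosen so that $\langle\hat a_j,a_j\rangle\ge0$.

Let $X^*$ be a new independent copy of $X$, and let $\mathrm E^*$ denote expectation over $X^*$. The risk of $\hat b_j$, written $\|\Sigma_X^{1/2}(\hat b_j-b_j)\|^2$ in [12], and the prediction error are

$$\mathcal E_j=\mathrm E^*\langle\hat b_j-b_j,X^*\rangle^2=\|T^{1/2}(\hat f_j-f_j)\|^2,\qquad \mathcal E=\mathrm E^*\Big\|\int_0^1(\hat\beta-\beta)(\cdot,s)X^*(s)\,ds\Big\|^2.$$

The first three assumptions below are those of [12].

**(A1)** $K\in L^2([0,1]^2)$, $\mathrm E\|Z\|^4<\infty$, and $\gamma_1>\gamma_2>\dots>0$.

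**(A2)** Model (1) holds with $r$ fixed, and $Ma_j=\mu_ja_j$ with $\mu_1>\dots>\mu_r>0$.

**(A3)** For every $h\in L^2$, $\langle\epsilon,h\rangle$ has mean zero and finite variance.

**(A4)** For some $\sigma<\infty$ and all $k$, $\mathrm E(\|\epsilon\|^2\xi_k^2)\le\sigma^2\gamma_k$.

Condition (A4) is a version of the noise condition of [6]. With $v(X)=\mathrm E(\|\epsilon\|^2\mid X)$, it holds whenever $v(X)$ is bounded. In particular, it holds when $\epsilon$ is independent of $X$ and $\mathrm E\|\epsilon\|^2<\infty$.

The consistency theorem of [12] does not specify $\lambda$. We give two sufficient conditions.

**Theorem 1.** *Assume (A1)–(A4) and $\lambda\to0$. Suppose that either (i) $n\lambda^2\to\infty$, or (ii) $n\lambda\to\infty$ and $v(X)$ is bounded. Then $\|\hat a_j-a_j\|^2$, $\mathcal E_j$ and $\mathcal E$ are $o_p(1)$ for all $j\le r$.*

The rate requires the two remaining assumptions of [12].

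**(B1)** $\gamma_k\asymp k^{-\alpha}$, where $\alpha>1$.

**(B2)** For some $c<\infty$ and all $f\in L^2$, $\mathrm E\langle X,f\rangle^4\le c\,(\mathrm E\langle X,f\rangle^2)^2$.

Taking $f=K^{1/2}e_k$ in (B2) gives $\mathrm E\xi_k^4\le c\gamma_k^2$. By the Cauchy–Schwarz inequality, (A4) then holds as soon as $\mathrm E\{v(X)^2\}<\infty$. This covers arbitrary heteroscedasticity when $\mathrm E\|\epsilon\|^4<\infty$.

**Theorem 2.** *Assume (A1)–(A4) and (B1)–(B2), and let $\lambda\asymp n^{-\alpha/(\alpha+1)}$. Then, for all $j\le r$,*

$$\|\hat a_j-a_j\|^2=O_p(n^{-1}),\qquad \mathcal E_j=O_p\{n^{-\alpha/(\alpha+1)}\},\qquad \mathcal E=O_p\{n^{-\alpha/(\alpha+1)}\}.$$

The last two bounds are those of [12], and the first improves their $O_p\{n^{-\alpha/(\alpha+1)}\}$. The proof uses only the upper bound in (B1), and it uses (B2) only through $\mathrm E\xi_k^4\le c\gamma_k^2$.

## 3. Examples

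The examples explain why a noise condition is needed. They play no part in the proofs of the theorems.

Let $e_1,e_2,\dots$ be the cosine basis of $L^2$. Let $s_0,s_1,\dots$ be independent uniform signs, and let $V\ge1$ be independent of them with $\mathrm EV^4<\infty$. Take

$$K=\sum_{k\ge1}k^{-7}e_k\otimes e_k,\qquad X=V\sum_{k\ge1}k^{-1}s_ke_k,\qquad r=1,\qquad a_1=b_1=e_1.$$

*Example 1.* Let $\Pr(V>x)=x^{-5}$ for $x\ge1$, and let $\epsilon=s_0V^2e_1$. Here $\mathrm E\|\epsilon\|^2<\infty$, but the noise is heteroscedastic.

*Example 2.* Let $V=1$ and $\epsilon=s_0p_J^{-1/2}e_J$, where $J$ is independent of the signs and $\Pr(J=k)=p_k\propto k^{-2.02}$ for $k\ge2$. Here $\epsilon$ is independent of $X$ and $\mathrm E\|\epsilon\|<\infty$, but $\mathrm E\|\epsilon\|^2=\infty$.

**Proposition 1.** *Both examples satisfy $\mathrm E(\epsilon\mid X)=0$, (A1)–(A3) and (B1)–(B2) with $\alpha=9$. For $\lambda\asymp n^{-9/10}$, we have $n^{9/10}\mathcal E\to\infty$ in Example 1 and $\langle\hat a_1,a_1\rangle\to0$ in Example 2, both in probability.*

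## 4. Conclusion

Under the assumptions of Theorem 2, the operator defining the response directions is a sample mean up to an error $O_p(\lambda)$, and the three rates follow from one bound for ridge regression. The condition $\alpha>1$ gives $n\lambda^2\to0$. This makes the normalized sample covariance consistent, and it also makes the remainder negligible at the parametric scale. We have treated a fixed, correctly specified rank and fully observed curves.

## Appendix: Proofs

We repeatedly use the following fact, together with Markov's inequality. If $\bar\zeta$ is the mean of $n$ independent copies of a Hilbert space valued variable $\zeta$, then

$$\mathrm E\|\bar\zeta-\mathrm E\zeta\|^2\le\mathrm E\|\zeta\|^2/n.\tag{2}$$

### Proof of Theorem 2

Put

$$D=\tilde F-F,\qquad U=\frac1n\sum_{i=1}^n\epsilon_i\otimes Z_i,\qquad R=U-\lambda F,$$

$$S=(T+\lambda I)^{1/2},\qquad \Delta=S^{-1}(\hat T-T)S^{-1}.$$

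Since $\hat T_{YX}=F\hat T+U$, we have the normal equation $D(\hat T+\lambda I)=R$. Multiplying it on the right by $S^{-1}$ gives the first identity,

$$DS+DS\Delta=RS^{-1}.\tag{3}$$

Using it to expand $\hat M=(F+D)(\hat T+\lambda I)(F+D)^\top$ gives the second,

$$\hat M=(F\hat TF^\top+FU^\top+UF^\top)-\lambda FF^\top+DR^\top.\tag{4}$$

The term in parentheses is the sample mean displayed in Section 1.

*Step 1: the ridge error.* Splitting the sum at $m=\lceil\lambda^{-1/\alpha}\rceil$ and using (B1),

$$N:=\sum_k\frac{\gamma_k}{\gamma_k+\lambda}\le m+\frac1\lambda\sum_{k>m}\gamma_k=O(\lambda^{-1/\alpha})=O(n\lambda).$$

Let $W=S^{-1}Z$, so that $\|W\|^2=\sum_k\xi_k^2/(\gamma_k+\lambda)$. By (A4), $\mathrm E(\|\epsilon\|^2\|W\|^2)\le\sigma^2N$. By (B2) and Cauchy–Schwarz, $\mathrm E(\xi_k^2\xi_l^2)\le c\gamma_k\gamma_l$, whence $\mathrm E\|W\|^4\le cN^2$. The operators $US^{-1}$ and $\Delta$ are the centered sample means of $\epsilon\otimes W$ and $W\otimes W$, so (2) gives

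$$\mathrm E\|US^{-1}\|^2\le\frac{\sigma^2N}{n}=O(\lambda),\qquad \mathrm E\|\Delta\|^2\le\frac{cN^2}{n}=O(n\lambda^2)\to0.\tag{5}$$

Also $\|\lambda FS^{-1}\|\le\sqrt\lambda\,\|F\|$, so $\|RS^{-1}\|=O_p(\sqrt\lambda)$. By (3),

$$(1-\|\Delta\|)\,\|DS\|\le\|RS^{-1}\|,\tag{6}$$

and therefore $\|DS\|=O_p(\sqrt\lambda)$.

*Step 2: the response directions.* By (2), (A1) and (A4), both $\|\hat T-T\|$ and $\|U\|$ are $O_p(n^{-1/2})$. Since $M=FTF^\top$ and $DR^\top=(DS)(RS^{-1})^\top$, identity (4) yields

$$\eta:=\|\hat M-M\|\le O_p(n^{-1/2})+\lambda\|F\|^2+\|DS\|\,\|RS^{-1}\|.\tag{7}$$

By Step 1 and $\lambda=o(n^{-1/2})$, we get $\eta=O_p(n^{-1/2})$.

Weyl's inequality states that the $j$th largest eigenvalues of two compact nonnegative operators differ by at most the operator norm of their difference [2, Lemma 4.2]. Thus $|\hat\mu_j-\mu_j|\le\eta$, and

$$(M-\mu_jI)\hat a_j=(M-\hat M)\hat a_j+(\hat\mu_j-\mu_j)\hat a_j$$

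has norm at most $2\eta$. Let $g>0$ be the smallest gap between the numbers $\mu_1,\dots,\mu_r,0$. Expanding $\hat a_j$ in an eigenbasis of $M$ and using $0\le\langle\hat a_j,a_j\rangle\le1$, we find

$$4\eta^2\ge g^2(1-\langle\hat a_j,a_j\rangle^2)\ge g^2\|\hat a_j-a_j\|^2/2.\tag{8}$$

Hence $\|\hat a_j-a_j\|^2=O_p(n^{-1})$.

*Step 3: the two risks.* Since $f_j=F^\top a_j$, we have $\hat f_j-f_j=D^\top\hat a_j+F^\top(\hat a_j-a_j)$. Moreover, $\|DT^{1/2}\|\le\|DS\|$ and $\|T^{1/2}F^\top\|_{\rm op}^2=\mu_1$. Therefore

$$\mathcal E_j^{1/2}\le\|DS\|+\sqrt{\mu_1}\,\|\hat a_j-a_j\|.\tag{9}$$

The error in the prediction at $X^*$ is $\sum_j\{\langle\hat b_j-b_j,X^*\rangle\hat a_j+\langle b_j,X^*\rangle(\hat a_j-a_j)\}$, and $\mathrm E^*\langle b_j,X^*\rangle^2=\mu_j$. The triangle inequality gives

$$\mathcal E^{1/2}\le\sum_{j=1}^r\big(\mathcal E_j^{1/2}+\sqrt{\mu_j}\,\|\hat a_j-a_j\|\big).\tag{10}$$

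By Steps 1 and 2, the right sides of (9) and (10) are $O_p(\sqrt\lambda)$. ∎

### Proof of Theorem 1

Inequalities (6)–(10) and the bound $\mathrm E\|US^{-1}\|^2\le\sigma^2N/n$ use only (A1)–(A4). Since $N\le\operatorname{tr}(T)/\lambda$ and $n\lambda\to\infty$ in both cases, $\|RS^{-1}\|=o_p(1)$. By (7)–(10), it remains to show that $\|DS\|=o_p(1)$.

In case (i), this follows from (6), because $\|\Delta\|\le\|\hat T-T\|/\lambda=o_p(1)$.

In case (ii), suppose $v(X)\le C$ and put $G=(\hat T+\lambda I)^{-1}$, so that $DS=UGS-\lambda FGS$. From $S^2\preceq G^{-1}+\|\hat T-T\|I$ and $\|G\|_{\rm op}\le1/\lambda$,

$$\|\lambda FGS\|^2\le\|F\|^2(\lambda+\|\hat T-T\|)=o_p(1).$$

From $G\hat TG\preceq I/\lambda$ and $G\hat TG\preceq\hat T/\lambda^2$,

$$\mathrm E(\|UGS\|^2\mid X_1,\dots,X_n)\le\frac Cn\operatorname{tr}\{(T+\lambda I)G\hat TG\}\le\frac{C(\operatorname{tr}T+\operatorname{tr}\hat T)}{n\lambda}.$$

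The right side has expectation $2C\operatorname{tr}(T)/(n\lambda)\to0$. ∎

### Proof of Proposition 1

Here $Z=V\sum_kk^{-9/2}s_ke_k$, $\gamma_k=k^{-9}\mathrm EV^2$ and $F=e_1\otimes e_1$, which gives (A1), (A2) and (B1). Condition (B2) follows from $\mathrm E(\sum_kc_ks_k)^4\le3(\sum_kc_k^2)^2$. The sign $s_0$ gives $\mathrm E(\epsilon\mid X)=0$. In both examples $\mathrm E\langle\epsilon,h\rangle^2\le5\|h\|^2$, so (A3) holds.

Furthermore, $N\asymp n^{1/10}$ and $\|W\|^2=NV^2/\mathrm EV^2$. Relations (3), (6) and the second bound in (5) do not use (A4). In particular, $\|\Delta\|=O_p(n^{-2/5})$.

*Example 1.* All responses are multiples of $e_1$, so the rank constraint is inactive and $\mathcal E=\|DT^{1/2}\|^2\ge\gamma_1\|De_1\|^2$. We have

$$\mathrm E(\|US^{-1}\|^2\mid X_1,\dots,X_n)\le\frac N{n^2}\sum_iV_i^6\le\frac N{n^2}\Big(\sum_iV_i^4\Big)^{3/2}=o_p(1).$$

Thus $\|DS\|=o_p(1)$ by (6), and $\|DS\Delta\|=o_p(n^{-2/5})$. Applying both sides of (3) to $e_1$ gives

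$$(\gamma_1+\lambda)De_1=\bar\zeta\,e_1+o_p(n^{-2/5}),$$

where $\bar\zeta$ is the mean of $n$ independent copies of $\zeta=s_0s_1V^3$. This variable is symmetric, with $\Pr(|\zeta|>x)=x^{-5/3}$ for $x\ge1$. By the stable limit theorem [8, Section XVII.5], $n^{2/5}\bar\zeta$ converges in distribution to a nondegenerate symmetric stable law of index $5/3$, which has no atom at zero. Hence $n^{4/5}\mathcal E$ is bounded away from zero in probability, and $n^{9/10}\mathcal E\to\infty$ in probability.

*Example 2.* For $m=n^{0.96}$, we have $n\Pr(J\ge m)\to\infty$ and $n^2\sum_{k\ge m}p_k^2\to0$. So, with probability tending to one, $\|\Delta\|\le1/2$ and some $k\ge m$ equals $J_i$ for exactly one $i$. On this event $\hat T_{XY}e_k=\pm n^{-1}p_k^{-1/2}Z_i$. Since $\hat T+\lambda I=S(I+\Delta)S$,

$$\hat\mu_1\ge\langle\hat Me_k,e_k\rangle=\frac{\langle(I+\Delta)^{-1}W_i,W_i\rangle}{n^2p_k}\ge\frac N{2n^2p_k}\ge c'n^{0.02}$$

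for a constant $c'>0$. On the other hand, $\hat T_{XY}e_1=\hat Te_1$, so

$$\hat\mu_1\langle\hat a_1,e_1\rangle^2\le\langle\hat Me_1,e_1\rangle\le\langle\hat Te_1,e_1\rangle=1.$$

Hence $\langle\hat a_1,a_1\rangle\to0$ in probability. ∎
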